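\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cov}{\texttt{Cov}}
\newcommand{\Err}{\texttt{Err}}

\title{Tight Rates for Group Conditional Online Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group conditional ACI (GCACI) is online gradient descent on the pinball loss over $k$ intersecting groups. \citet{rkr} proved that with step size $1$ it has coverage error $O(\sqrt{kT})/T_i$ on a group of size $T_i$ after $T$ rounds, and conjectured a much better bound for binary groups. What is the true rate? We show that for binary groups the error is at most $(36k)^{k/2}/T_i$ at every horizon, and that this is tight up to the value of the constant $36$. The best explicit bound previously available for these dynamics, from greedy vector balancing, was $k^{k^2/2+o(k^2)}$. We also show that the improvement cannot arrive much earlier: the $\sqrt{kT}$ bound is tight up to a constant for $k\le T\le k^{(1-\epsilon)k}$. Finally, we give an algorithm whose cumulative error on binary groups is $O(\min\{T,\sqrt{T\log k},2^k\})$ at all times. We prove that against an adaptive adversary no algorithm does better, except possibly by a factor of $\sqrt{\log k}$ when $T=4^{k-O(\sqrt k)}$.
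\end{abstract}

\section{Introduction}

Conformal prediction turns a non-conformity score into a prediction set by keeping the labels whose score is at most some threshold. In the online version of the problem the examples may be chosen by an adversary, and the learner adjusts its threshold so that a fraction $q$ of the labels are covered in the long run. The ACI algorithm of \citet{gibbs} does this with one gradient step per round, and its coverage error after $T$ rounds is $O(1/T)$.

Correct coverage on average can hide poor coverage on a subpopulation. This motivates \emph{group conditional} coverage, which asks for coverage $q$ within each of $k$ possibly intersecting groups \citep{gupta,bastani}. \citet{rkr} and \citet{ajt} extended ACI to this setting by keeping one parameter per group. The resulting algorithm, GCACI, has coverage error exactly $|\theta_{T+1,i}|/(\eta T_i)$ on group $i$, where $\theta_{T+1}$ is the final iterate, $\eta\le1$ is the step size and $T_i$ is the size of the group. \citet{rkr} bound this error by
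\begin{equation}\label{eq:old}
\sqrt{T(k+2/\eta)}\,\big/\,T_i .
\end{equation}
They show that $\sqrt T$ growth can occur for real valued groups. For binary groups they conjecture that the iterates grow much more slowly, and may even be bounded by a function of $k$. Three questions arise:
\begin{enumerate}
\item How large can the iterates of GCACI become with $k$ binary groups?
\item From what horizon on can \eqref{eq:old} be improved?
\item What is the best rate that any algorithm can guarantee?
\end{enumerate}
We take these up in order.

\subsection{Our Results}
We state rates for the \emph{cumulative error}, the largest value of $T_i$ times the coverage error of group $i$. Constants in lower bounds depend on $q$.

\subsubsection{The Rate of GCACI}
\paragraph{Upper Bound} If the groups are binary and each example lies in at most $s\le k$ of them, every iterate of GCACI satisfies
\[
\|\theta_t\|_2\le(36s)^{k/2}
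\]
(Theorem~\ref{thm:upper}). This proves the stronger form of the conjecture. The main ingredient is a bound on the length of the path traced by any sequence of projections onto hyperplanes. The bound involves a single determinant, where a condition number argument loses a factor as large as $k^{k/2}$ in each dimension.

\paragraph{Lower Bound} For every $s$, $q$ and $\eta\le 1$, some sequence drives $\|\theta_t\|_\infty$ to $(cs)^{k/2}$. Our construction also controls the number of rounds it uses. The worst case cumulative error $\Err(T,k,\eta)$ of GCACI on binary groups satisfies
\[
c\min\Big\{T,\sqrt{T\big(\tfrac{k}{\log 2k}+\tfrac1\eta\big)},\tfrac{(ck)^{k/2}}{\eta}\Big\}
\le\Err(T,k,\eta)\le
\min\Big\{T,\sqrt{T\big(k+\tfrac2\eta\big)},\tfrac{(36k)^{k/2}}{\eta}\Big\},
\]
and the logarithm can be dropped when $T\le k^{(1-\epsilon)k}$ (Theorem~\ref{thm:lower}). In particular, no bound of the form $2^{O(k)}T^{1/2-\epsilon}$ holds. The small iterates that \citet{rkr} observe experimentally therefore depend on more than the groups being binary.

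\subsubsection{Rates Beyond GCACI}
For real valued groups we give an algorithm with error $O(\sqrt{T_iL}+L)/T_i$, where $L=\log(2kT/T_i)$ and $q$ is fixed (Theorem~\ref{thm:alg}). This replaces $k$ by $\log k$ in \eqref{eq:old}. For groups of constant frequency it also removes the factor $\sqrt{\log T}$ from the guarantee of \citet{pogo}. We then prove a lower bound for all algorithms (Theorem~\ref{thm:all}). Together these show that the optimal cumulative error is $\Theta(\min\{T,\sqrt{T\log k}\})$ for real valued groups. For binary groups it is $\Theta(\min\{T,\sqrt{T\log k},2^k\})$, except that a gap of $O(\sqrt{\log k})$ remains when $4^{k-2\sqrt k}<T<4^k$. All of our results concern coverage, and we make no claim about the size of the prediction sets.

\subsection{Additional Related Work}
The POGO algorithm of \citet{pogo} has coverage error $O(\sqrt{q(1-q)T_i\log kT}+\log kT)/T_i$. Unlike our results, its guarantee allows polynomially growing scores. \citet[Table~1]{pogo} also report that a normalized variant of GCACI, due to \citet{lyu}, has cumulative error $O(2^k(1+1/\eta))$. We rely on their account of that work. Our Theorem~\ref{thm:all} shows that the factor $2^k$ cannot be improved, and Theorem~\ref{thm:lower} shows that GCACI itself does not attain it.

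That dynamics like those of GCACI stay bounded over a finite set of directions is classical, and we do not claim this qualitative fact as new. It appears as the perceptron cycling theorem \citep{block}, in its extensions \citep{amaldi,harks}, and in the theorem of \citet{meshulam} on affine projections. \citet{gunturk} proved that paths of successive projections have bounded length. The work closest to our upper bound is that of \citet{greedy} on greedy vector balancing, which up to scaling and tie breaking is GCACI with $q=1/2$ and all scores equal to zero. For vectors in $\{0,1\}^k$ they obtain the bound $k^{k^2/2+o(k^2)}$, and their invariant set can be rescaled to apply to GCACI. We determine the order of growth for their problem as well (Corollary~\ref{cor:greedy}).

Our lower bound for GCACI uses the ill-conditioned matrices of \citet{alonvu}. Our lower bound for all algorithms belongs to the study of balancing games begun by \citet{spencer77}. For $\pm1$ signs, \citet{spencer86} found the rate $\sqrt{k\log k}$ when $T=k$, and \citet{barany} solved the game with infinite horizon, where the value for $\{0,1\}^k$ is $\Theta(2^k)$. Our contribution there is a bound for binary vectors at every finite horizon.

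\section{Definitions}
We use the model of \citet{rkr} with prediction-independent groups $G_1,\dots,G_k$. Fix a target $q\in(0,1)$ and let $\kappa=\min\{q,1-q\}$. In round $t$ the adversary reveals a membership vector $g_t\in[0,1]^k$, the learner predicts a threshold $\hat\tau_t\in\R$, and a score $\tau_t\in[0,1]$ is revealed. The groups are \emph{binary} if every $g_t$ lies in $\{0,1\}^k$. We write $\Pi_T$ for the transcript of the first $T$ rounds.

\begin{definition}[Coverage, Cumulative Error]
Group $G_i$ has size $T_i=\sum_{t\le T}g_{t,i}$. If $T_i>0$, its coverage is $\Cov(\Pi_T,G_i)=T_i^{-1}\sum_{t\le T}g_{t,i}\mathbf 1[\hat\tau_t\ge\tau_t]$. Let
\[
\lambda_t=q-\mathbf 1[\hat\tau_t\ge\tau_t],\qquad S_T=\sum_{t\le T}\lambda_tg_t,
\]
so that $|\Cov(\Pi_T,G_i)-q|=|S_{T,i}|/T_i$. The \emph{cumulative error} is $\|S_T\|_\infty$.
\end{definition}

Since $\kappa\le|\lambda_t|\le1$, the cumulative error is at most $T$, and one round suffices to make it at least $\kappa$. An adversary that reaches some error before round $T$ can keep it by playing $g_t=0$.

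\begin{definition}[GCACI]
GCACI with step size $\eta$ starts at $\theta_1=0$, predicts $\hat\tau_t=\ip{\theta_t}{g_t}$, and sets $\theta_{t+1}=\theta_t+\eta\lambda_tg_t$. Thus $\theta_{t+1}=\eta S_t$. We write $\Err(T,k,\eta)$ for its largest cumulative error over all sequences of length $T$ with $k$ binary groups.
\end{definition}

Our upper bound is expressed through the following quantity. For a unit vector $v$, let $P_v=I-vv^\top$.

\begin{definition}[Minimum Volume]
Fix a finite set $V$ of unit vectors. If $W$ is spanned by elements of $V$, let $\Delta(W)\in(0,1]$ be the smallest value of $\sqrt{\det(\ip{b_i}{b_j})_{i,j}}$ over all bases $b_1,\dots,b_d$ of $W$ drawn from $V$.
\end{definition}

\section{A Horizon-Free Bound for GCACI}
A sequence of projections can travel far while its norm barely decreases, because a step of length $a$ lowers the squared norm by only $a^2$. The first lemma limits this effect. Part (a) is the extension of the inequality of \citet{meany} proved by \citet[Theorem~4]{patel}, which our induction recovers along the way. The new part is (b).

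\begin{restatable}{lemma}{pathlemma}\label{lem:path}
Let $v_1,\dots,v_n\in V$ span a subspace $W$ of dimension $d\ge1$. Let $y_0\in W$, $y_t=P_{v_t}y_{t-1}$ and $K_d=(3\cdot5^{d-1}-1)/2$. Then
\[
\text{(a)}\ \ \|y_0\|_2^2-\|y_n\|_2^2\ge\Delta(W)^2\|y_0\|_2^2,\qquad
\text{(b)}\ \ \sum_{t=1}^n|\ip{y_{t-1}}{v_t}|\le\frac{K_d}{\Delta(W)}\big(\|y_0\|_2-\|y_n\|_2\big).
\]
\end{restatable}
\begin{proof}[Proof Sketch]
Reading from the right, cut the sequence into minimal blocks that span $W$. A block is one vector $v$ followed by vectors spanning a hyperplane $W'$ of $W$, at some distance $\delta$ from $v$. After the first step $y$ is orthogonal to $v$, so its component in $W'$ has norm at least $\delta\|y\|_2$. Any decrease in the norm of that component then lowers $\|y\|_2$ by at least $\delta/2$ times as much. The induction thus loses a factor $O(1/\delta)$ per dimension, and these distances multiply to a volume. The full proof is in the appendix.
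\end{proof}

By duality, a bound on path length gives a bound on iterates. The first step of the next proof is the observation in \citet[Lemma~9]{greedy}.

\begin{lemma}\label{lem:dual}
Let $\beta>0$, $x_0=0$ and $x_t=x_{t-1}+\alpha_tv_t$, where $\alpha_t>0$ and $\ip{x_t}{v_t}\le\beta$. Suppose that each $v_t$ equals $\pm g/\|g\|_2$ for some nonzero $g\in\{0,1\}^k$ with at most $s$ ones, and that the $v_t$ span a space of dimension at most $d$. Then $\|x_n\|_2\le\frac3{10}\beta(5\sqrt s)^d$ for every $n$.
\end{lemma}
\begin{proof}
Let $A_t(x)=P_{v_t}x+\beta v_t$. Since $\ip{x_{t-1}}{v_t}<\ip{x_t}{v_t}\le\beta$, there is $\mu_t\in(0,1]$ with $x_t=(1-\mu_t)x_{t-1}+\mu_tA_t(x_{t-1})$. The maps $A_t$ are affine. Expanding the recursion therefore writes $x_n$ as a convex combination of $0$ and points of the form
\[
z=\beta\sum_{i=1}^mP_{u_m}\cdots P_{u_{i+1}}u_i,
\]
where $u_1,\dots,u_m$ is a subsequence of $v_1,\dots,v_n$. Let $W$ be the span of this subsequence, so that $z\in W$. For a unit vector $y\in W$, Lemma~\ref{lem:path}(b) applied to $u_m,\dots,u_1$, with $V=\{v_1,\dots,v_n\}$, gives
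\[
\ip yz=\beta\sum_{i=1}^m\ip{P_{u_{i+1}}\cdots P_{u_m}y}{u_i}\le\frac{\beta K_d}{\Delta(W)} .
\]
The Gram determinant of independent integer vectors is a positive integer. Normalizing the vectors gives $\Delta(W)\ge s^{-d/2}$. Finally, $K_d\le\frac3{10}5^d$.
\end{proof}

\begin{theorem}\label{thm:upper}
Run GCACI with any $q\in(0,1)$ and $\eta>0$ on $k$ binary groups. Suppose each example lies in at most $s$ groups, where $1\le s\le k$, and the membership vectors span a space of dimension $d$. Then $\|\theta_t\|_2\le\frac3{10}(1+\eta\sqrt s)(5\sqrt s)^d$ for all $t$. In particular, if $\eta\le1$ then $\|\theta_t\|_2\le(36s)^{k/2}$, and for every $T$ and every nonempty group,
\[
|\Cov(\Pi_T,G_i)-q|\le\frac{(36s)^{k/2}}{\eta T_i}.
\]
\end{theorem}
\begin{proof}
Discard the rounds with $g_t=0$ and let $v_t=\operatorname{sign}(\lambda_t)g_t/\|g_t\|_2$. If $\lambda_t>0$ then $\ip{\theta_t}{g_t}<\tau_t\le1$. If $\lambda_t<0$ then $\ip{\theta_t}{g_t}\ge\tau_t\ge0$. In both cases $\ip{\theta_t}{v_t}\le1$, and so $\ip{\theta_{t+1}}{v_t}\le1+\eta\sqrt s$. Lemma~\ref{lem:dual} gives the first claim. The rest follows from $d\le k$, $\theta_{T+1}=\eta S_T$ and $\frac3{10}(1+\sqrt k)\le1+\frac k5\le(\frac65)^k$.
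\end{proof}

Since every iterate is bounded, the same guarantee holds on every interval of rounds, with an extra factor of $2$ and with $T_i$ counted inside the interval. The theorem also helps at the step size $\eta=1/\sqrt T$ that is used to minimize regret. There \eqref{eq:old} gives cumulative error $O(T^{3/4})$ for fixed $k$, and Theorem~\ref{thm:upper} gives $O(\sqrt T)$.

\section{Matching Lower Bounds for GCACI}
Our adversary makes GCACI approximately solve a system $Bx=Me_1$ whose solution is very large. The algorithm takes steps of a fixed size, so the solution must be insensitive to small residuals. The next definition isolates this property.

\begin{definition}[Gain, Amplifier]
The \emph{gain} of an invertible matrix $B\in\{0,1\}^{n\times n}$ is $\Gamma=|(B^{-1})_{n1}|$. Let $w_j$ be the number of ones in row $j$. We call $B$ an \emph{amplifier} if its first row is $e_1$ and
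\[
\|B^{-1}e_1\|_1\le32\Gamma,\qquad\sum_{j=1}^nw_j|(B^{-1})_{nj}|\le32\Gamma .
\]
\end{definition}

\begin{restatable}{lemma}{amplemma}\label{lem:amp}
There are absolute constants $c_0,C_0,N_0>0$, with $c_0N_0\ge1$, such that the following hold for every integer $N\ge N_0$.
\begin{enumerate}
\item[(a)] For $1\le R\le(c_0N)^{N/2}$, some amplifier of order at most $N$ has gain in $[R/C_0,R]$.
\item[(b)] For every integer $s$ with $3\le s\le2N$, some amplifier of order at most $N$ has at most $s$ ones in each row and gain at least $(c_0s)^{N/2}$.
\end{enumerate}
\end{restatable}

The construction, given in the appendix, places Alon--Vu matrices between two chains that double their input at each stage. To drive an amplifier we set aside $m$ further groups.

\begin{lemma}\label{lem:steer}
There is a constant $Q=Q(q)$ with the following property. Let $B$ be an amplifier of order $n$ and gain $\Gamma$, let $1\le m\le k-n$, and suppose that $M=1/\eta+m(1-q)/2\ge64$. Then some sequence of at most $QM\Gamma^2$ rounds gives GCACI cumulative error at least $M\Gamma/2$. The groups are binary, and each example lies in at most $\max\{m+1,w_1,\dots,w_n\}$ of them.
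\end{lemma}
\begin{proof}
Let $x$ denote the first $n$ coordinates of $S$. The next $m$ groups are \emph{auxiliary}. They always occur together, so their coordinates share a value $\omega$.

\textbf{Pushing $x_1$.} Present the auxiliary groups alone with score $0$. This adds $q$ to $\omega$ if $\omega<0$, and adds $q-1$ otherwise. So $\omega$ stays in $[q-1,q)$ and rotates by $q$ modulo $1$. The orbit of $0$ visits $J=[q-1,(q-1)/2]$ with gaps bounded in terms of $q$. Indeed, if $q$ is rational, the orbit is periodic and contains $q-1$. If $q$ is irrational, a long enough initial piece of the orbit meets every arc of length $(1-q)/2$, and so does each of its translates.

Suppose $x_1<M$. Rotate until $\omega\in J$, and then present group $1$ together with the auxiliary groups, with score $1$. The prediction is $\eta(x_1+m\omega)<\eta(M-m(1-q)/2)=1$, so $x_1$ increases by $q$. The negative value $\omega$ also increases by $q$, which is the next step of the same orbit. We call this a \emph{push}. It takes $O_q(1)$ rounds and changes no other coordinate of $x$.

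\textbf{Steering.} Let $b_j$ be row $j$ of $B$, let $x^*=MB^{-1}e_1$, and let $\rho_j=\ip{b_j}{x-x^*}$. Then $\rho_1=x_1-M$, and $\rho_j=\ip{b_j}x$ for $j\ge2$. As long as some $j$ has $|\rho_j|\ge Mw_j/64$, make the following move. If $j=1$ and $\rho_1<0$, push. Otherwise present $b_j$ with score $0$. Either way $x$ changes by $\lambda b_j$, where $\kappa\le|\lambda|\le1$ and $\lambda\rho_j<0$. Since $M\ge64$ we have $w_j\le|\rho_j|$, so $\|x-x^*\|_2^2$ changes by
\[
-2|\lambda||\rho_j|+\lambda^2w_j\le-|\lambda||\rho_j|\le-\kappa M/64 .
\]
Initially $\|x-x^*\|_2^2\le(32M\Gamma)^2$, so the process stops within $O_q(M\Gamma^2)$ rounds. At that point $x=x^*+B^{-1}\rho$ satisfies
\[
|x_n|\ge M\Gamma-\frac M{64}\sum_jw_j|(B^{-1})_{nj}|\ge\frac{M\Gamma}2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For every $q\in(0,1)$ there is $c>0$ such that the following hold for all $T,k\ge1$ and $\eta\in(0,1]$.
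\begin{enumerate}
\item[(a)] $\Err(T,k,\eta)\ge c\min\big\{T,\sqrt{T(k/\log 2k+1/\eta)},(ck)^{k/2}/\eta\big\}$.
\item[(b)] If $\epsilon\in(0,1)$ and $T\le k^{(1-\epsilon)k}$, then $\Err(T,k,\eta)\ge c'\min\{T,\sqrt{T(k+1/\eta)}\}$, where $c'>0$ depends only on $q$ and $\epsilon$.
\item[(c)] For $1\le s\le k$, some sequence with binary groups, in which each example lies in at most $s$ groups, produces an iterate with $\|\theta_t\|_\infty\ge(cs)^{k/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $m\ge128/(1-q)$ with $N=k-m\ge N_0$, and define $M$ as in Lemma~\ref{lem:steer}. We claim that
\begin{equation}\label{eq:master}
\Err(T,k,\eta)=\Omega_q\big(\min\{T,\sqrt{TM},M(c_0N)^{N/2}\}\big).
\end{equation}
If $T\ge QM$, use Lemma~\ref{lem:amp}(a) with $R=\min\{\sqrt{T/(QM)},(c_0N)^{N/2}\}$. Lemma~\ref{lem:steer} then gives error at least $MR/(2C_0)$ within $T$ rounds. If $T<QM$, repeated pushes give error $\Omega_q(\min\{T,M\})=\Omega_q(T)$, and if $T$ is too short for one push then the bound $\kappa$ suffices. This proves \eqref{eq:master}. We will also use that presenting $e_1$ with score $1$ in every round reaches error $\min\{qT,1/\eta\}$.

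For (a), take $m=\lceil k/\log2k\rceil$. For large $k$ we have $(c_0N)^{N/2}\ge k^{k/2}2^{-O(k)}$, so \eqref{eq:master} gives the claim. For bounded $k$ it follows from the bound $\min\{qT,1/\eta\}$ once $c$ is small enough.

For (b), take $m=\lceil\epsilon k/2\rceil$. For large $k$ we have $(c_0N)^N\ge k^{(1-\epsilon)k}\ge T$, so the third term of \eqref{eq:master} is at least the second. For bounded $k$, the horizon $T$ is bounded and the bound $\kappa$ suffices.

For (c), take $m=\lceil128/(1-q)\rceil$. If $s\ge2m+N_0$, then $N\ge N_0$ and $m+1\le s\le2N$, so we can combine Lemma~\ref{lem:amp}(b) with Lemma~\ref{lem:steer}, using $\eta M\ge1$. For smaller $s$, the constant sequence above reaches $\|\theta_t\|_\infty\ge1$, which suffices when $c$ is small.
\end{proof}

A \emph{greedy sequence} for $\{0,1\}^k$, in the sense of \citet{greedy}, has $x_0=0$ and $x_t=x_{t-1}+\sigma_tg_t$, where $g_t\in\{0,1\}^k$, $\sigma_t=\pm1$ and $\sigma_t\ip{x_{t-1}}{g_t}\le0$.

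\begin{corollary}\label{cor:greedy}
The largest Euclidean norm reached by a greedy sequence for $\{0,1\}^k$ lies between $(ck)^{k/2}$ and $(36k)^{k/2}$, for an absolute constant $c>0$.
\end{corollary}
\begin{proof}
The upper bound is Lemma~\ref{lem:dual} with $\beta=\sqrt k$. For the lower bound we may assume that $k$ is large. The proof of Lemma~\ref{lem:steer} is unchanged if pushes use score $0$ and $M=m(1-q)/2$. When $q=1/2$ and all scores are $0$, the sequence $2S_t$ is greedy. Take $m=256$ and the largest $R$ allowed by Lemma~\ref{lem:amp}(a) for $N=k-256$.
\end{proof}

\section{Optimal Rates over All Algorithms}
We now allow the learner to use any rule. Our algorithm keeps the linear form of GCACI, but makes the parameter of a group grow rapidly with that group's error. It is based on the Squint potential of \citet{squint}. Letting such a potential fall to $-\Theta(\sqrt T)$ in order to save a logarithm is an idea from unconstrained online learning \citep{zcp}. Let $V_{t,i}=\sum_{r\le t}\lambda_r^2g_{r,i}^2$, and predict
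\begin{equation}\label{eq:alg}
\hat\tau_t=\sqrt t\sum_{i=1}^kg_{t,i}\,f(S_{t-1,i},V_{t-1,i}),\qquad
f(x,v)=\sum_{j\ge1}\sinh(2^{-j}x)\,e^{-4^{-j}v}.
\end{equation}

\begin{restatable}{theorem}{algthm}\label{thm:alg}
Use rule \eqref{eq:alg} with $k$ groups taking values in $[0,1]$. For any $T\ge1$ and any nonempty group, let $U=1+q(1-q)T_i$ and $L=\ln(2+12k\sqrt{T/U})$. Then
\[
|\Cov(\Pi_T,G_i)-q|\le\frac{8\sqrt{UL}+6L}{T_i}.
\]
In particular, the cumulative error is $O(\min\{T,\sqrt{T\log2k}\})$ for every $T$.
\end{restatable}

The proof is in the appendix. For the lower bound, the adversary uses $n$ groups to define a convex potential. It uses the other groups as binary digits that cancel the first order change in this potential, so that the potential rises whether or not the example is covered.

\begin{theorem}\label{thm:all}
Let $2\le n\le k$. Against any algorithm and any scores, an adversary that chooses $g_t\in\{0,1\}^k$ as a function of $S_{t-1}$ can force
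\[
\|S_T\|_\infty\ge\frac{\kappa^2}{400}\min\big\{T,\sqrt{T\ln n},2^{k-n}\big\}.
\]
With real valued groups and $n<k$, the term $2^{k-n}$ can be omitted.
\end{theorem}
\begin{proof}
Let $R$ be the right hand side. We may assume $R\ge\kappa$, since otherwise one round suffices. Let $b=k-n$ and $\gamma=\min\{1,\ln n/(4R)\}$. The inequalities $2^{-b}\le\kappa^2/(400R)$, $R\ge\kappa$ and $\ln n\ge\ln2$ give $2^{-b}\le\gamma\kappa/60$. Write $S=(x,y)\in\R^n\times\R^b$ and define
\[
\Phi(S)=\frac1\gamma\ln\Big(\frac1n\sum_{i=1}^ne^{\gamma x_i}\Big)-\sum_{j=1}^b2^{-j}y_j .
\]
Once $\|S\|_\infty>R$, the adversary plays $g=0$. Until then $\Phi(S)\le2R$, and the probability vector $p_i\propto e^{\gamma x_i}$ satisfies $p_i\le e^{2\gamma R}/n\le n^{-1/2}<3/4$. Hence some set $I\subseteq[n]$ has mass $\pi\in[1/4,3/4]$: take a single index of mass at least $1/4$ if there is one, and otherwise add indices until the mass reaches $1/4$. The adversary plays the indicator of $I$, followed by the first $b$ binary digits of $\pi$.

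The function $h(u)=\ln(1-\pi+\pi e^u)$ has $h(0)=0$ and $h'(0)=\pi$. For $|u|\le1$ it has $h''(u)\ge\pi(1-\pi)e^{-|u|}\ge1/15$. For either value of $\lambda$, the potential therefore increases by at least
\[
\frac{h(\gamma\lambda)}\gamma-\lambda\pi-|\lambda|2^{-b}\ge\frac{\gamma\lambda^2}{30}-\frac{\gamma\kappa|\lambda|}{60}\ge\frac{\gamma\kappa^2}{60}.
\]
If $\|S_t\|_\infty\le R$ for all $t\le T$, then $T\gamma\kappa^2/60\le2R$. According to the value of $\gamma$, this says that $R\ge\kappa^2T/120$ or that $R^2\ge\kappa^2T\ln n/480$. Both contradict the definition of $R$. With real valued groups, replace the digits by a single group of weight $\pi$, and the last sum in $\Phi$ by that group's coordinate. There is then no rounding error.
\end{proof}

The theorem holds on every run of a randomized algorithm. Against a deterministic algorithm the bad sequence can be fixed in advance.

\begin{corollary}
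Fix $q$. Against an adaptive adversary, the optimal cumulative error with $k\ge3$ real valued groups is $\Theta(\min\{T,\sqrt{T\log k}\})$. With $k\ge2$ binary groups, a single algorithm has cumulative error $O(\min\{T,\sqrt{T\log k},2^k\})$ for all $T$. This is optimal up to a constant if $T\le4^{k-2\sqrt k}$ or $T\ge4^k$, and up to $O(\sqrt{\log k})$ in between.
\end{corollary}
\begin{proof}
The first claim combines Theorem~\ref{thm:alg} with Theorem~\ref{thm:all} for $n=k-1$. For binary groups, follow \eqref{eq:alg} until the cumulative error first exceeds $2^k$. From then on, in the manner of \citet{barany}, keep a separate counter for each vector in $\{0,1\}^k$, starting from $0$. Predict the counter of $g_t$ and then add $\lambda_t$ to it. Each counter stays in $[q-1,1+q]$, and each group belongs to $2^{k-1}$ vectors. So this phase adds at most $2^k$ to the error, which is less than the error at the time of the switch. For the lower bounds, take $n=\lceil\sqrt k\rceil$ if $T\le4^{k-2\sqrt k}$, and $n=2$ otherwise.
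\end{proof}

\begin{thebibliography}{99}
\bibitem[Alon and Vu(1997)]{alonvu} N.~Alon and V.~H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A}, 79:133--160, 1997.
\bibitem[Amaldi and Hauser(2005)]{amaldi} E.~Amaldi and R.~Hauser. Boundedness theorems for the relaxation method. \emph{Math. Oper. Res.}, 30:939--955, 2005.
\bibitem[Angelopoulos et~al.(2025)]{ajt} A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. \emph{JMLR}, 26(305):1--68, 2025.
\bibitem[B\'ar\'any(1979)]{barany} I.~B\'ar\'any. On a class of balancing games. \emph{J. Combin. Theory Ser. A}, 26:115--126, 1979.
\bibitem[Bastani et~al.(2022)]{bastani} O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Practical adversarial multivalid conformal prediction. In \emph{NeurIPS}, 2022.
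\bibitem[Bharti et~al.(2026)]{pogo} B.~Bharti, A.~Pal, J.~Teneggi, and J.~Sulam. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419, 2026.
\bibitem[Block and Levin(1970)]{block} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.}, 26:229--235, 1970.
\bibitem[Czerwi\'nski et~al.(2026)]{greedy} W.~Czerwi\'nski, D.~Dadush, E.~Ergen, A.~Ghosh, S.~Lasota, and {\L}.~Orlikowski. Greedy vector balancing. arXiv:2606.17991, 2026.
\bibitem[Gibbs and Cand\`es(2021)]{gibbs} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. In \emph{NeurIPS}, 2021.
\bibitem[G\"unt\"urk and Thao(2019)]{gunturk} C.~S. G\"unt\"urk and N.~T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.
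\bibitem[Gupta et~al.(2022)]{gupta} V.~Gupta, C.~Jung, G.~Noarov, M.~M. Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. In \emph{ITCS}, 2022.
\bibitem[Harks(2026)]{harks} T.~Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.
\bibitem[Koolen and van Erven(2015)]{squint} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.
\bibitem[Lyu(2026)]{lyu} Lyu. Work on normalized GCACI, 2026, as cited in Bharti et al.\ (2026).
\bibitem[Meany(1969)]{meany} R.~K. Meany. A matrix inequality. \emph{SIAM J. Numer. Anal.}, 6:104--107, 1969.
\bibitem[Meshulam(1996)]{meshulam} R.~Meshulam. On products of contractions. \emph{Discrete Math.}, 154:307--310, 1996.
\bibitem[Patel et~al.(2019)]{patel} V.~Patel, M.~Jahangoshahi, and D.~A. Maldonado. An implicit representation and iterative solution of randomly sketched linear systems. arXiv:1904.11919, 2019.
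\bibitem[Ramalingam et~al.(2025)]{rkr} R.~Ramalingam, S.~Kiyani, and A.~Roth. The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947, 2025.
\bibitem[Spencer(1977)]{spencer77} J.~Spencer. Balancing games. \emph{J. Combin. Theory Ser. B}, 23:68--74, 1977.
\bibitem[Spencer(1986)]{spencer86} J.~Spencer. Balancing vectors in the max norm. \emph{Combinatorica}, 6:55--65, 1986.
\bibitem[Zhang et~al.(2022)]{zcp} Z.~Zhang, A.~Cutkosky, and I.~Paschalidis. PDE-based optimal strategy for unconstrained online learning. In \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Proofs}

\pathlemma*
\begin{proof}
Write $r_t=\|y_t\|_2$, $a_t=|\ip{y_{t-1}}{v_t}|$ and $\Delta=\Delta(W)$, so that $r_{t-1}^2-r_t^2=a_t^2$. We use induction on $d$, noting that $K_1=1$ and $K_d=5K_{d-1}+2$. If $d=1$, then $y_1=0$, $a_1=r_0$ and $\Delta=1$, so both claims hold. Let $d\ge2$. Whenever we divide by some $r_t$ below, the case $r_t=0$ is trivial, because all later steps then vanish.

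\textbf{Three facts about hyperplanes.} Let $W'$ be a hyperplane of $W$ spanned by elements of $V$, and let $v\in V\cap W$ be at distance $\delta>0$ from $W'$. First, appending $v$ to a basis of $W'$ of minimum volume shows that
\begin{equation}\label{eq:vol}
\Delta\le\delta\,\Delta(W').
\end{equation}
Second, let $u_t$ be the norm of the component of $y_t$ in $W'$. During a run of steps with $v_t\in W'$, the component orthogonal to $W'$ is fixed, so $r_t^2-u_t^2$ is constant. The component in $W'$ undergoes the same projections, with the same step lengths $a_t$.

Third, suppose that $y\in W$ is at distance $h$ from $W'$ and that its component in $W'$ has norm at most $u$. Let $a=|\ip yv|$. The component of $v$ in $W'$ has norm $\sqrt{1-\delta^2}$, so $\delta h\le a+\sqrt{1-\delta^2}\,u$. Squaring and adding $\delta^2u^2$ gives
\begin{equation}\label{eq:angle}
\delta\sqrt{h^2+u^2}\le a+u .
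\end{equation}

\textbf{Blocks.} Remove from $\{1,\dots,n\}$ the shortest final interval whose vectors span $W$, and repeat for as long as possible. This produces one or more disjoint \emph{blocks}, and leaves a possibly empty prefix that does not span $W$.

Consider a block $\{i,\dots,j\}$. The vectors $v_{i+1},\dots,v_j$ span a hyperplane $W'$ of $W$, and $v_i$ is at some distance $\delta>0$ from it. Since $\ip{y_i}{v_i}=0$, inequality \eqref{eq:angle} gives $\delta r_i\le u_i$. By (a) in $W'$ and \eqref{eq:vol},
\[
r_i^2-r_j^2=u_i^2-u_j^2\ge\Delta(W')^2u_i^2\ge\Delta^2r_i^2 .
\]
Hence $r_j^2\le(1-\Delta^2)r_{i-1}^2$. As $r_t$ is nonincreasing, this proves (a).

It also shows that $\Delta r_{i-1}\le(r_{i-1}^2-r_j^2)^{1/2}$, and the same bound holds for $a_i$. Multiplying the two gives $a_i\Delta r_{i-1}\le r_{i-1}^2-r_j^2\le2r_{i-1}(r_{i-1}-r_j)$, so
\[
a_i\le\frac2\Delta(r_{i-1}-r_j).
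\]
For the other steps of the block, we have
\[
\delta r_i(u_i-u_j)\le u_i^2-u_j^2=r_i^2-r_j^2\le2r_i(r_i-r_j).
\]
By (b) in $W'$ and \eqref{eq:vol},
\[
\sum_{t=i+1}^ja_t\le\frac{K_{d-1}}{\Delta(W')}(u_i-u_j)\le\frac{2K_{d-1}}\Delta(r_i-r_j).
\]
The blocks are disjoint, so together they contribute at most $(2K_{d-1}+2)(r_0-r_n)/\Delta$.

\textbf{The prefix.} Now let $j$ be the largest index for which $v_1,\dots,v_j$ do not span $W$. Then $1\le j<n$, and the prefix is contained in $\{1,\dots,j\}$. These $j$ vectors span a hyperplane $W'$ of $W$, and $v_{j+1}$ is at some distance $\delta>0$ from it. The points $y_0$ and $y_j$ are equally far from $W'$, and $u_j\le u_0$. Applying \eqref{eq:angle} to $y_j$ with $u=u_0$ gives $\delta r_0\le a_{j+1}+u_0$.

Let $D=u_0-u_j$, so that $D^2\le Du_0\le u_0^2-u_j^2=r_0^2-r_j^2$. Then
\[
\delta r_0D\le Du_0+\frac{D^2+a_{j+1}^2}2\le\frac32(r_0^2-r_{j+1}^2)\le3r_0(r_0-r_n).
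\]
By (b) in $W'$ and \eqref{eq:vol},
\[
\sum_{t=1}^ja_t\le\frac{K_{d-1}D}{\Delta(W')}\le\frac{3K_{d-1}}\Delta(r_0-r_n).
\]
Adding the contribution of the blocks gives (b) with the constant $5K_{d-1}+2=K_d$.
\end{proof}

\amplemma*
\begin{proof}
Let $\chi(d)$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $A\in\{0,1\}^{d\times d}$. Taking direct sums with the matrix $(1)$ shows that $\chi$ is nondecreasing, and $\chi(1)=1$. \citet{alonvu} prove that $\chi(d)\ge d^{d/2}2^{-(2+o(1))d}$. Together with Cramer's rule and Hadamard's inequality, this gives an absolute constant $C$ such that
\begin{equation}\label{eq:av}
2^{-Cd}d^{d/2}\le\chi(d)\le d^{d/2}\qquad\text{for all }d\ge1 .
\end{equation}

\textbf{Composition.} Like Alon and Vu, we join matrices so that entries of their inverses multiply. Let $E$ have a single one, in its first row and last column, and define
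\[
B_1\circ B_2=\begin{pmatrix}B_1&0\\E&B_2\end{pmatrix},\qquad\text{so that}\qquad
(B_1\circ B_2)^{-1}=\begin{pmatrix}B_1^{-1}&0\\-B_2^{-1}EB_1^{-1}&B_2^{-1}\end{pmatrix}.
\]
Up to sign, the lower left block of the inverse is the first column of $B_2^{-1}$ times the last row of $B_1^{-1}$. So orders add and gains multiply. Call a matrix \emph{aligned} if its gain is at least $1$ and is the largest absolute value of an entry of its inverse. Compositions of aligned matrices are aligned. By permuting rows and columns we obtain, for each $d$, an aligned matrix $A_d$ of order $d$ and gain $\chi(d)$.

\textbf{Doubling chains.} Let $H$ have rows $(1,0,0,0)$, $(1,1,0,0)$, $(1,0,1,0)$ and $(0,1,1,1)$. Its inverse has first column $(1,-1,-1,2)^\top$ and last row $(2,-1,-1,1)$. Let $H_\ell$ be the composition of $\ell$ copies of $H$. It has order $4\ell$, gain $2^\ell$, and at most three ones in each row. The first column and the last row of its inverse both have $\ell_1$ norm $5(2^\ell-1)$. Thus $H_\ell$ is an amplifier, and so is $H_0=(1)$.

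Fix $\ell=\lceil2\log_2N\rceil$. Let $A$ be aligned, with order $a\le N-8\ell$ and gain $\Gamma_A$. Then $B=H_\ell\circ A\circ H_\ell$ has order at most $N$, first row $e_1$, and gain $\Gamma=4^\ell\Gamma_A$. Summing over its three blocks and using $a(a+1)\le2^\ell$,
\begin{align*}
\|B^{-1}e_1\|_1&\le5\cdot2^\ell+a2^\ell\Gamma_A+5\cdot4^\ell\Gamma_A\le11\Gamma,\\
\sum_jw_j|(B^{-1})_{nj}|&\le15\cdot4^\ell\Gamma_A+a(a+1)2^\ell\Gamma_A+15\cdot2^\ell\le31\Gamma .
\end{align*}
So $B$ is an amplifier, and it remains to choose $A$.

\textbf{Part (a).} If $R<4^\ell$, use $H_{\lfloor\log_2R\rfloor}$ alone. Its order is at most $8\ell\le N$. Otherwise let $R_1=R/4^\ell\ge1$.

By \eqref{eq:av}, $\chi(d+1)/\chi(d)\le2^{O(d)}$. Hence there are constants $C'$ and $d_0$ such that, for $d\ge d_0$, the function $\phi(d)=\lceil C'd/\log_2d\rceil$ is nondecreasing and satisfies
\[
\phi(d)\le d/2,\qquad\chi(d+1)\le\chi(d)\chi(\phi(d)).
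\]
As long as $R_j\ge\chi(d_0)$, let $d_j$ be the largest $d$ with $\chi(d)\le R_j$, and set $R_{j+1}=R_j/\chi(d_j)$. Then $1\le R_{j+1}<\chi(\phi(d_j))$, so $d_{j+1}<\phi(d_j)\le d_j/2$ and the process stops. Let $A$ be the composition of the matrices $A_{d_j}$, or $A=(1)$ if there are none. Its gain lies in $[R_1/\chi(d_0),R_1]$, so $B$ has the required gain with $C_0=\max\{2,\chi(d_0)\}$.

To check the order of $A$, let $N'=N-8\ell-2\phi(N)=N-O(N/\log N)$. By \eqref{eq:av}, $\chi(N')\ge N^{N/2}2^{-O(N)}$, which exceeds $(c_0N)^{N/2}$ if $c_0$ is small. Then $d_1<N'$, and $\sum_jd_j\le d_1+2\phi(d_1)\le N-8\ell$.

\textbf{Part (b).} Write $a=N-8\ell$ as a sum of parts equal to $s-1$ and at most one smaller part. Let $A$ be the composition of the corresponding matrices $A_d$. Composition adds at most a single one to a row, so every row of $B$ has at most $s$ ones. A part $d=s-1$ has $(d/s)^{d/2}\ge2^{-d/2}$, and the smaller part has $(d/s)^{d/2}\ge e^{-s}\ge e^{-2N}$. By \eqref{eq:av}, $\Gamma\ge s^{a/2}2^{-O(N)}$. Since $s^{4\ell}=2^{O(\log^2N)}$, this is at least $(c_0s)^{N/2}$ if $c_0$ is small.

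Finally, enlarge $N_0$ so that $c_0N_0\ge1$.
\end{proof}

\algthm*
\begin{proof}
Define the absolutely convergent series
\[
F(x,v)=\sum_{j\ge1}2^j\big(\cosh(2^{-j}x)e^{-4^{-j}v}-1\big).
\]
Apply the inequality $e^{u-u^2}\le1+u$, valid for $|u|\le1/2$, to $u=\pm2^{-j}z$. This gives
\[
F(x+z,v+z^2)\le F(x,v)+zf(x,v)\qquad\text{for }|z|\le1 .
\]
So in round $t$ the sum $\sum_iF(S_{t,i},V_{t,i})$, which starts at $0$, increases by at most $\lambda_t\hat\tau_t/\sqrt t$. We have $\lambda_t\hat\tau_t\le1$, because $\hat\tau_t<1$ when $\lambda_t>0$ and $\hat\tau_t\ge0$ when $\lambda_t<0$. At time $T$ the sum is therefore at most $2\sqrt T$. Moreover,
\[
\sum_{j\ge1}2^j\big(1-e^{-4^{-j}v}\big)\le\sum_{j\ge1}\min\{2^j,2^{-j}v\}\le4\sqrt v,
\]
and $V_{T,i}\le T$. Adding these bounds,
\[
\sum_{i=1}^k\sum_{j\ge1}2^j\big(\cosh(2^{-j}S_{T,i})-1\big)e^{-4^{-j}V_{T,i}}\le6k\sqrt T .
\]
Every term on the left is nonnegative. Fix $i$ and write $x=|S_{T,i}|$ and $v=V_{T,i}$. For each $\gamma=2^{-j}$ with $j\ge1$ we obtain $e^{\gamma x}\le(2+12k\gamma\sqrt T)e^{\gamma^2v}$. The identity $\lambda_t^2=q(1-q)+(2q-1)\lambda_t$ and the bound $g_{t,i}^2\le g_{t,i}$ give $v\le U+x$. As $\gamma\le1/2$, it follows that
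\[
x\le2\gamma U+\frac2\gamma\ln\big(2+12k\gamma\sqrt T\big).
\]
Since $U\le2T$, we have $L\ge1$. Take the largest admissible $\gamma$ with $\gamma\le\sqrt{L/U}$. Then $1/\gamma\le2+2\sqrt{U/L}$, and the logarithm above is at most $L+\frac12\ln L\le\frac32L$. Hence $x\le8\sqrt{UL}+6L$.

For the last claim, the product $UL$ is increasing in $U$, so $UL\le2T\ln(2+12k)$. Also $L\le\ln(2+12k)+\frac12\ln T$. Thus $x=O(\sqrt{T\log2k}+\log2k)$, and combining this with $x\le T$ completes the proof.
\end{proof}

\end{document}
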